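# Reserving Resilient Capacity with a Bounded Number of Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that capacity has been reserved in a directed network so that a flow of value $T$ can be sent from $s$ to $t$ whichever $k$ arcs fail. We prove that, up to a small loss, the routings can be fixed in advance. The reservation supports $K$ flows of value $T$ such that every set of $k$ arcs carries at most $\varepsilon T$ under one of them, where $K$ depends only on $k$ and $\varepsilon$. For fixed $k$, the bound is polynomial in $1/\varepsilon$.

This gives a strategy for networks with a different upper bound on each arc, a case left open by Brightwell, Oriolo and Shepherd. If an $\varepsilon$ fraction of the demand may be lost on failure, then the arcwise maximum of boundedly many flows respects all the bounds and costs no more than the optimum. With integral flows, the cost is within a factor depending only on $k$ and $\varepsilon$. We show that some loss is unavoidable.

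For polynomially bounded integer capacities and fixed $k$ and $\varepsilon$, the flows can be found in randomized almost-linear time. So can all the arcs whose failure reduces the maximum flow by more than an $\varepsilon$ fraction.

## 1 Introduction and Definitions

A resilient reservation promises that, after a failure, the surviving capacity can still carry the traffic. It does not say how the traffic is to be carried, and each failure might call for its own routing. Our subject is the number of routings that are really needed.

Brightwell, Oriolo and Shepherd [4, 5] observed that a cheapest fractional reservation can be found by linear programming, and looked for reservations simple enough to be operated. For one failure, they showed that diverse paths come within a factor 2 of the optimum when capacities are unbounded, and that a single acyclic flow does so under a uniform upper bound. When the upper bounds differ from arc to arc, they showed that a flow can be arbitrarily more expensive than the optimum. They asked for a strategy for this case that is simple, approximates well, and can be optimized [5, Section 4].

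We show that a *bounded number* of flows provides such a strategy, if a fraction $\varepsilon$ of the demand may be lost. The reason is structural. Every reservation that guarantees $T$ units against $k$ failures contains a list of $T$-flows such that each failure disturbs at most $\varepsilon T$ units of some flow on the list. The length of the list is independent of the network, the capacities and $T$. For fixed $k$ it is $O(\varepsilon^{-4(2^k-1)})$, and for fixed $\varepsilon$ it is $2^{O(k^2\log\log k)}$. In the language of robust optimization, finite adaptability [3] with a network-independent number of responses is almost as good as full adaptability.

The closest results we know of concern integral capacities, and their bounds grow with $T$. Ahi, Choudhary, Pande, Pushpraj and Saggi [2] proved that, with unit capacities and maximum flow value $T$, there are $T+1$ maximum flows such that each arc lying in no minimum cut is avoided by one of them. They also showed that no network-independent bound holds for two failures if one asks for a *maximum* flow of each damaged network. It therefore matters that we ask for one value $T$ that all failures permit. Zhao, Tao and Xiao [15, Lemma 1] characterize integral resilient reservations by a family of auxiliary flows. Their branching argument, continued for one more level, gives $(k+1)^T$ flows one of which avoids any given $k$ arcs. For fixed $k$, our theorem reduces this to a polynomial in $T$.

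Two of our steps have relatives in parameterized complexity. Branching on the parts of a flow that contain the unknown arcs is used by Kratsch et al. [13]. Adding artificial arcs that do not cross the cuts of interest is the idea of flow augmentation, due to Kim et al. [12]. In both cases the cuts have boundedly many arcs. Here they may have any number, of arbitrarily small capacity, and we need a substitute for the decomposition of a flow into boundedly many paths. Lemma 1 provides it.

We now fix the notation. The network $D=(V,A)$ is a directed graph with $m$ arcs, no isolated nodes, a source $s$ and a destination $t$. An *$(s,t)$-set* is a set $S$ of nodes containing $s$ but not $t$, and $\delta^+(S)$ is the set of arcs leaving it. We write $x(B)=\sum_{a\in B}x_a$. All data are rational, $T>0$, $k\ge1$ and $0<\varepsilon\le 1/2$.

An *$M$-flow* is a non-negative $(s,t)$ flow of value $M$. It is *acyclic* if its support has no directed cycle. An acyclic $M$-flow is a non-negative combination of $(s,t)$ paths of total weight $M$. A vector $x$ *supports* a flow $f$ if $f\le x$. By the max-flow min-cut theorem, $x$ supports an $M$-flow, and hence an acyclic one, if and only if $x(\delta^+(S))\ge M$ for every $(s,t)$-set $S$.

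A reservation $x\ge0$ is *$(k,T)$-resilient* if

$$x(\delta^+(S)\setminus F)\ge T\quad\text{for every $(s,t)$-set $S$ and every $F\subseteq A$ with $|F|\le k$.}\tag{1}$$

A *$(k,T,\varepsilon)$-plan* is a family of acyclic $T$-flows such that, for every $F\subseteq A$ with $|F|\le k$, some member $f$ has $f(F)\le\varepsilon T$. Its *envelope* is the arcwise maximum of its members, and $x$ *supports* the plan if it supports each member. When $F$ fails, we switch to the corresponding $f$ and abandon those of its paths that meet $F$. Thus the envelope is $(k,(1-\varepsilon)T)$-resilient.

In Section 2 we show that the heavily used arcs of an acyclic flow can be strung on a few subflows. In Section 3 we use this to prove the main result, Theorem 7, and we give lower bounds on the size of a plan.

Section 4 treats fractional and integral reservations with differing upper bounds. Section 5 gives an almost-linear-time implementation and applies it to finding vital arcs.

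## 2 Threads in Acyclic Flows

Throughout this section, $f$ is an acyclic $M$-flow. We fix a topological order of its support and a decomposition of $f$ into weighted $(s,t)$ paths. For $\gamma>0$ and arcs $e,e'$ of the support, write $e\to_\gamma e'$ if $f$ supports a flow of value $\gamma$ from the head of $e$ to the tail of $e'$, or if these two nodes coincide.

Let $Q=\{e_1,\dots,e_n\}$ be a set of arcs of the support, numbered in the order of their tails. Define an acyclic network $D_Q$ on the nodes $1,\dots,n$ as follows. For $i<j$, the capacity $w_{ij}$ of the arc $(i,j)$ is the total weight of the paths on which $e_j$ is the next arc of $Q$ after $e_i$.

If $D_Q$ has a flow $\phi$ of value $\gamma$ from $i$ to $j$, then $e_i\to_\gamma e_j$. Indeed, for each arc $(a,b)$ of $D_Q$, take the segments between $e_a$ and $e_b$ of the paths counted in $w_{ab}$, with their weights scaled by $\phi_{ab}/w_{ab}$. On $e_l$, for $i<l<j$, put the amount that $\phi$ sends through $l$. The result is a flow of the required kind, and it is at most $f$.

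For $0<\gamma<\theta\le M$, set

$$q(M,\theta,\gamma)=\frac M\theta\cdot\frac{\ln(M/\gamma)}{\ln(\theta/\gamma)}.$$

**Lemma 1** *If $f_e\ge\theta$ for all $e\in Q$, and $|Q|>q(M,\theta,\gamma)$, then $D_Q$ has a flow of value greater than $\gamma$ between some two of its nodes.*

**Proof.** Suppose that there is no such flow. We show that $n\le q(M,\theta,\gamma)$.

Give a directed path in $D_Q$ the weight $\prod(w_{ab}/\gamma)$, the product being over its arcs. Let $N(i,j)$ be the total weight of the paths from $i$ to $j$, so that $N(i,i)=1$.

*Claim.* $N(i,j)\le1$ for all $i\le j$.

We use induction on $j-i$. For $i<j$ there is a set $X$ of arcs, of total capacity at most $\gamma$, meeting every path from $i$ to $j$. We may assume that $i\le a<b\le j$ for all $(a,b)\in X$. Then

$$N(i,j)\le\sum_{(a,b)\in X}N(i,a)\,\frac{w_{ab}}\gamma\,N(b,j)\le1.$$

*(End of Claim.)*

Let $\sigma_i$ be the weight of the paths of $f$ whose first arc in $Q$ is $e_i$, and let $\tau_i$ be the weight of those whose last arc in $Q$ is $e_i$. Writing $f_i$ for $f_{e_i}$, we have

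$$f_i=\sigma_i+\sum_aw_{ai}=\tau_i+\sum_bw_{ib},\qquad M':=\sum_i\sigma_i=\sum_i\tau_i\le M.$$

Consider a random walk that starts at $i$ with probability $\sigma_i/M'$. From $i$, it moves to $b$ with probability $w_{ib}/f_i$, and stops with probability $\tau_i/f_i$. By induction on $i$, it visits $i$ with probability $f_i/M'$. So the number $L$ of nodes visited satisfies $\mathbb EL\ge n\theta/M$.

The probability that the walk is a given path from $i$ to $j$, with $l$ nodes and weight $W$, is at most $(\sigma_i/M')(\gamma/\theta)^{l-1}W\tau_j/\theta$. Jensen's inequality and the Claim now give

$$(\theta/\gamma)^{\mathbb EL-1}\le\mathbb E\,(\theta/\gamma)^{L-1}\le\sum_{i\le j}\frac{\sigma_i}{M'}\,N(i,j)\,\frac{\tau_j}\theta\le\frac M\theta.$$

Hence $n\theta/M\le\mathbb EL\le\ln(M/\gamma)/\ln(\theta/\gamma)$. □

Call a set $C$ of arcs *$\gamma$-threaded* in $f$ if there is a $\gamma$-flow $g\le f$ with $g_e=\gamma$ for all $e\in C$. We call $g$ a *thread*. Every path of $g$ passes through all of $C$.

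**Lemma 2** *Let $0<\gamma<\theta\le M$. Any set $B$ of arcs with $f_e\ge\theta$ can be partitioned, in polynomial time, into at most $q(M,\theta,\gamma)$ sets that are $\gamma$-threaded in $f$.*

**Proof.** The relation $\to_\gamma$ defines an acyclic digraph on $B$. By Lemma 1, it has no independent set of size greater than $q(M,\theta,\gamma)$. The Gallai–Milgram theorem [9] says that the nodes of a digraph can be partitioned into at most as many directed paths as its independence number. In an acyclic digraph, a smallest such partition can be found by bipartite matching.

Let $e_1\to_\gamma\dots\to_\gamma e_r$ be one of the paths. Besides the flows between consecutive arcs, $f$ supports a flow of value $\gamma$ from $s$ to the tail of $e_1$, and one from the head of $e_r$ to $t$. These $r+1$ flows lie in disjoint intervals of the topological order. Adding them together, with $\gamma$ on each $e_i$, gives a thread. □

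**Corollary 3** *Let $\beta>0$. Any set of arcs with $f_e>\beta$ can be partitioned into at most $4(M/\beta)^2$ sets $C$, each $\gamma$-threaded for some $\gamma>0$ such that $f_e\le\gamma+\beta$ for all $e\in C$.*

**Proof.** Put $\alpha=\beta/2$ and $\rho=M/\alpha$. For each integer $i\ge1$, apply Lemma 2 to the arcs with $(i+1)\alpha<f_e\le(i+2)\alpha$, taking $\theta=(i+1)\alpha$ and $\gamma=i\alpha$. Since $\ln(\theta/\gamma)\ge1/(i+1)$, the total number of sets is at most

$$\sum_{1\le i<\rho}\rho\ln(\rho/i)\le\rho\int_0^\rho\ln(\rho/y)\,dy=\rho^2.\qquad\square$$

Threads are useful because a cut containing several arcs of one thread has capacity to spare. List the arcs of a threaded set $C$ in order as $e_i=(u_i,v_i)$, $1\le i\le r$, and put $v_0=s$ and $u_{r+1}=t$. The pairs $(v_i,u_{i+1})$, $0\le i\le r$, are the *links* of $C$. A link *leaves* $S$ if $v_i\in S$ and $u_{i+1}\notin S$.

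**Lemma 4** *Let $C$ be $\gamma$-threaded in $f$. Suppose that $j$ arcs of $C$ and $\ell$ links of $C$ leave the $(s,t)$-set $S$. Then $j+\ell\ge1$, and*

$$f(\delta^+(S))\ge M+(j+\ell-1)\gamma.$$

**Proof.** The arcs and links of $C$ form a walk from $s$ to $t$, so $j+\ell\ge1$. Each path of the thread $g$ leaves $S$ at least $j+\ell$ times, so $g(\delta^+(S))\ge(j+\ell)\gamma$. Finally, $f-g$ is an $(M-\gamma)$-flow. □

## 3 Plans of Bounded Size

It is convenient to separate the arcs that limit capacity from the arcs that fail. An *instance* consists of a network, a demand $T$, capacities $b_a\in[0,\infty]$, and a set $E$ of *fragile* arcs, all of infinite capacity.

A *$k$-obstruction* is an $(s,t)$-set $S$ with

$$|\delta^+(S)\cap E|\le k\quad\text{and}\quad b(\delta^+(S)\setminus E)<T.$$

A *$(k,\beta)$-cover* is a family of acyclic $T$-flows supported by $b$ such that, for every $F\subseteq E$ with $|F|\le k$, some member is at most $\beta$ on each arc of $F$.

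We give two procedures, each of which finds an obstruction or a cover. In counting the flows, we allow for *twice* the number of sets given by Lemma 2 and Corollary 3. This is what the faster method of Section 5 will deliver.

### 3.1 Any Number of Failures

The first procedure lowers the flow on all the fragile arcs together, and branches on the threads that contain the failures. It begins with the call DESCEND$(E,T/k)$.

```
DESCEND(E', θ)
{
    Find an acyclic T-flow f ≤ b with f_e ≤ θ for all e in E'
    If there is none, Output(a minimum cut for these capacities) and Quit
    If θ ≤ εT/k, add f to the cover and Return
    Let B = {e in E' : f_e > θ/2}
    Partition B into (θ/4)-threaded sets C_1, ..., C_p
    For each choice of min(k, p) of these sets
        Let E'' be the union of E' − B and the chosen sets
        DESCEND(E'', θ − θ/(8k))
}
```

**Proposition 5** DESCEND *finds either a $k$-obstruction or a $(k,\varepsilon T/k)$-cover of size at most*

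$$K_1(k,\varepsilon)=\left(11\,\varepsilon^{-1}\log_2(4k/\varepsilon)\right)^{k\lceil8k\ln(1/\varepsilon)\rceil}.$$

**Proof.** Suppose that some call finds no flow, and outputs a set $S$ whose cut has capacity less than $T$. We must show that at most $k$ fragile arcs leave $S$. In the first call this is clear, as each has capacity $T/k$.

Otherwise, let the call be DESCEND$(E'',\theta-\eta)$, where $\eta=\theta/(8k)$, and let $f$, $E'$ and $B$ belong to its parent. No arc of $E\setminus E''$ leaves $S$, since these arcs have infinite capacity. Let $z$ be the number of arcs of $E'\setminus B$ leaving $S$. Let $j$ be the largest number of arcs leaving $S$ from any one chosen set, or $0$ if there are no chosen sets. The capacity of the cut is at least

$$f(\delta^+(S))-kj\eta+z(\theta/2-\eta)\ \ge\ f(\delta^+(S))-\frac{j\theta}8+\frac{3z\theta}8.$$

If $j\ge2$, Lemma 4 gives $f(\delta^+(S))\ge T+(j-1)\theta/4\ge T+j\theta/8$, so the capacity is at least $T$. If $j\le1$ and $z\ge1$, the capacity is again at least $T$. Hence $j\le1$ and $z=0$, and $S$ is a $k$-obstruction.

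Now suppose that every call finds a flow, and let $F\subseteq E$ have at most $k$ arcs. If a branching call has $F\subseteq E'$, then one of its choices includes all the sets $C_i$ that meet $F$, and this choice gives $F\subseteq E''$. Following these choices leads to a flow that is at most $\varepsilon T/k$ on each arc of $F$.

There are at most $\lceil8k\ln(1/\varepsilon)\rceil$ levels of branching. In a branching call $\theta>\varepsilon T/k$, so

$$p\le2q(T,\theta/2,\theta/4)\le p_0:=(4k/\varepsilon)\log_2(4k/\varepsilon).$$

The number of choices is therefore at most $(\mathrm e\,p_0/k)^k$, and $4\mathrm e<11$. □

### 3.2 A Polynomial Bound

For fixed $k$, the bound $K_1$ is quasi-polynomial in $1/\varepsilon$, because DESCEND pays for new threads at every scale. The second procedure avoids this. If a thread carries almost all the flow on its arcs, then a cut crossed by one of its links can already afford to lose those arcs. We may therefore add the links to the network without harm. Doing so makes room for a flow of larger value, from which a second thread can simply be subtracted.

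**Proposition 6** *For each $k\ge0$ there is a constant $c_k$ with the following property. Given an instance, and numbers $\beta>0$ and $R\ge\max\{1,T/\beta\}$, we can find either a $k$-obstruction or a $(k,\beta)$-cover of size at most $c_kR^{4(2^k-1)}$. We may take $c_0=1$ and $c_1=265$.*

**Proof.** For $k=0$, one maximum flow computation gives a $T$-flow or a $0$-obstruction.

Let $k\ge1$. By induction, we find either a $(k-1)$-obstruction, in which case we are done, or a $(k-1,\beta/2)$-cover $\mathcal F$. For each $f\in\mathcal F$ we proceed as follows. Put

$$Z=\{e\in E:f_e\le\beta/2\},$$

and use Corollary 3 to partition $\{e\in E:f_e>\beta\}$ into at most $8R^2$ sets. Let $C$ be one of them, so that $C$ is $\gamma$-threaded in $f$ and $f_e\le\gamma+\beta$ on $C$.

Form a new instance $I'$, with fragile set $Z$ and demand $T+\gamma$, by making three changes:

- give each $e\in C$ the capacity $f_e$;
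- add a parallel copy of each $e\in Z$, with capacity $f_e$;
- add an arc of capacity $\gamma$ for each link of $C$ with distinct ends.

For an $(s,t)$-set $S$, let $j$ and $\ell$ be the numbers of arcs and links of $C$ that leave $S$.

*Claim 1.* A $(k-1)$-obstruction $S$ for $I'$ is a $k$-obstruction for the original instance.

By Lemma 4, the non-fragile arcs of $I'$ leaving $S$ have total capacity at least

$$f(\delta^+(S))+\ell\gamma\ge T+(j+2\ell-1)\gamma.$$

This is less than $T+\gamma$, and $j+\ell\ge1$, so $j=1$ and $\ell=0$. No arc of $E\setminus(Z\cup C)$ leaves $S$, since in $I'$ such an arc is non-fragile and has infinite capacity. So at most $k$ arcs of $E$ leave $S$. The one in $C$ has capacity at least $\gamma$ in $I'$, whence $b(\delta^+(S)\setminus E)<T$. *(End of Claim.)*

By induction and Claim 1, we may assume that we have a $(k-1,\beta/2)$-cover $\mathcal H$ for $I'$. Let $h\in\mathcal H$. Its value is $T+\gamma\le2T$. Apply Corollary 3 to $h$ and the arcs of $C$ with $h_e>\beta$. The other arcs of $C$ form one further set, with the zero flow as its thread. This partitions $C$ into at most $32R^2+1$ sets.

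Let $C'$ be one of these. It has a thread $g'\le h$ of some value $\gamma'$, with $h_e\le\gamma'+\beta$ on $C'$. Since also $h_e\le f_e\le\gamma+\beta$ on $C'$, we may scale $g'$ down so that $\gamma'\le\gamma$. Then $h-g'$ is a flow of value at least $T$ that is at most $\beta$ on $C'$.

Define capacities $y\le b$ on the original network by

$$y_a=\begin{cases}\beta&a\in C',\\ h_a+\beta/2&a\in Z,\\ b_a&\text{otherwise.}\end{cases}$$

*Claim 2.* The vector $y$ supports a $T$-flow.

Let $S$ be an $(s,t)$-set. If $\ell=0$, then $h-g'$ leaves $S$ only on original arcs and their copies. Its total on an arc $a$ and the copy of $a$, if any, is at most $y_a$. So $y(\delta^+(S))\ge T$.

If $\ell\ge1$, we use $f$ instead. We have $y\ge f-\gamma$ on $C$ and $y\ge f$ elsewhere, so Lemma 4 gives

$$y(\delta^+(S))\ge T+(j+\ell-1)\gamma-j\gamma\ge T.$$

*(End of Claim.)*

Our cover consists of $\mathcal F$ and one acyclic $T$-flow supported by $y$ for each choice of $f,C,h,C'$. Sets of fewer than $k$ fragile arcs are dealt with by $\mathcal F$. So let $F=F'\cup\{e\}$ with $|F'|=k-1$, and choose $f\in\mathcal F$ with $F'\subseteq Z$. If $f_e\le\beta$, then $f$ will do. Otherwise, choose $C$ containing $e$, then $h$ at most $\beta/2$ on each arc of $F'$, and then $C'$ containing $e$. The resulting $y$ is at most $\beta$ on each arc of $F$.

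The size of the cover is thus bounded by $P_k(R)$, where $P_0(R)=1$ and

$$P_k(R)=265\,R^4\,P_{k-1}(2R)\,P_{k-1}(4R).$$

This has the stated form. □

Set

$$K(k,\varepsilon)=\min\left\{K_1(k,\varepsilon),\ c_k(k/\varepsilon)^{4(2^k-1)}\right\}.$$

In particular, $K(1,\varepsilon)\le265\,\varepsilon^{-4}$. We say that an algorithm runs in *fixed-parameter time* if its running time is bounded by a function of $k$ and $\varepsilon$ times a fixed polynomial in the input size.

**Theorem 7** *Every $(k,T)$-resilient reservation, in any network, supports a $(k,T,\varepsilon)$-plan with at most $K(k,\varepsilon)$ flows. Given any $x\ge0$, we can find such a plan supported by $x$, or else a constraint (1) that $x$ violates, in deterministic fixed-parameter time.*

**Proof.** Subdivide each arc $a$, giving its first half capacity $x_a$ and making its second half fragile. Apply Proposition 5, or Proposition 6 with $\beta=\varepsilon T/k$ and $R=k/\varepsilon$. A $(k,\varepsilon T/k)$-cover is then a $(k,T,\varepsilon)$-plan supported by $x$.

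Suppose instead that we obtain a $k$-obstruction $S$. Let $F$ consist of the arcs whose fragile halves leave $S$. Every arc of $D$ leaving $S\cap V$ has a half that leaves $S$, so $x(\delta^+(S\cap V)\setminus F)<T$.

The procedures use only maximum flow computations and applications of Lemma 2, on networks with $O(km)$ arcs. The number of these is bounded in terms of $k$ and $\varepsilon$. □

### 3.3 Lower Bounds

**Proposition 8** *(i) For integers $d\ge2$ and $\varepsilon\le2^{-d-1}$, some $(1,T)$-resilient reservation supports no $(1,T,\varepsilon)$-plan with fewer than $d2^{d-1}$ flows.*

*(ii) For integers $T\ge1$ and $\varepsilon<1/(2T)$, some $(k,T)$-resilient reservation supports no $(k,T,\varepsilon)$-plan with fewer than $\binom{T+k}k$ flows.*

**Proof.** (i) We use the butterfly network. Take $2^d$ paths from $s$ to $t$, indexed by $\{0,1\}^d$ and passing through stages $1,\dots,d$. At stage $i$, any two paths whose indices differ only in coordinate $i$ share an arc, called a *switch*. Before, between and after its switches, each path has a private arc.

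Let $x$ be the sum of the paths. It is a $2^d$-flow with entries at most 2, so it is $(1,T)$-resilient for $T=2^d-2$. There are $d2^{d-1}$ switches. At most one directed path joins any two of them, because coordinate $i$ can change only at stage $i$.

Suppose that a $T$-flow $f\le x$ is at most $\varepsilon T<1/2$ on two switches. The acyclic 2-flow $x-f$ exceeds $3/2$ on both, so its paths through both have total weight greater than 1. These paths all use the same private arc, which is impossible. Hence each switch needs its own flow.

(ii) Take $T+k$ parallel arcs of capacity 1. Every $T$-flow leaves exactly $k$ units of capacity unused. If it carried less than $1/2$ on each of two different $k$-sets $F$ and $F'$, it would leave more than $k-1/2$ unused on $F$, and more than $1/2$ on $F'\setminus F$. □

So plans may need $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ flows for one failure, and $\Omega(\varepsilon^{-k})$ for any fixed $k$. We have not determined the correct exponent. The switches also show that Lemma 1 is sharp, since $q(2^d,2,1)=d2^{d-1}$.

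## 4 Reservations with Differing Upper Bounds

We come to the problem that motivated plans.

**Problem (Bounded Resilience).** Given costs $c\ge0$, upper bounds $\lambda\ge0$, and the numbers $k$ and $T$, minimize $cx$ over the $(k,T)$-resilient reservations $x\le\lambda$.

We assume that the problem is feasible, and write OPT for its fractional optimum. An absent bound may be replaced by $T$.

Allowing a small loss does not rescue the strategy of using one flow. Take two arcs from $s$ to a node $u$, each with bound $T$, and $r+1$ arcs from $u$ to $t$, each with bound $T/r$. The vector $\lambda$ is $(1,T)$-resilient. But a flow within the bounds has value at most $T(1+1/r)$, and one failure destroys at least half of it. With a bounded number of flows the situation is quite different.

**Theorem 9** *In fixed-parameter time we can find a $(k,T,\varepsilon)$-plan with at most $K(k,\varepsilon)$ flows, whose envelope $y$ satisfies $y\le\lambda$ and $cy\le\mathrm{OPT}$.*

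**Proof.** For existence, apply Theorem 7 to an optimal reservation. For fixed $k$, such a reservation can be found by linear programming, with one flow for each failure set.

To obtain fixed-parameter time, choose a budget $B$. Use the ellipsoid method [11] to test whether some $x$ satisfies (1), $0\le x\le\lambda$ and $cx\le B$. When a query point satisfies the last two conditions, apply Theorem 7 to it. If this gives a violated constraint, return that constraint to the ellipsoid method. If it gives a plan, stop. Each such trial either yields a plan whose envelope is within the bounds and costs at most $B$, or proves that $B<\mathrm{OPT}$.

The denominator of OPT is at most some known $\Delta$ of polynomial bit length. Binary search gives $B_0<\mathrm{OPT}$ and a successful budget $B_1$ with $B_1-B_0<\Delta^{-2}$. If $B_1\le\mathrm{OPT}$, its plan is as required. Otherwise OPT is the only rational in $(B_0,B_1)$ with denominator at most $\Delta$. So we also try this rational, if there is one, and output the cheapest plan found. □

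If there are no upper bounds, then $y/(1-\varepsilon)$ is fully $(k,T)$-resilient and costs at most $\mathrm{OPT}/(1-\varepsilon)$. Thus, in passing from one flow to boundedly many, the factor 2 of [4] is replaced by a factor arbitrarily close to 1.

INTEGRAL RESERVATIONS

Since a plan has few members, we can afford to round them separately.

**Theorem 10** *Suppose that $T$ and $\lambda$ are integral, and let $K'=2kK(k,\varepsilon/2)$. In fixed-parameter time we can find a $(k,T,\varepsilon)$-plan of at most $K'$ integral flows, whose envelope $y$ satisfies $y\le\lambda$ and $cy\le K'\cdot\mathrm{OPT}$.*

**Proof.** Take the plan given by Theorem 9 for $\varepsilon/2$, and let $f$ be one of its members. By the integrality of minimum cost flows, there is an integral $2kT$-flow $\hat f$ with

$$\lfloor2kf\rfloor\le\hat f\le\lceil2kf\rceil\quad\text{and}\quad c\hat f\le2k\,cf\le2k\cdot\mathrm{OPT}.$$

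We split $\hat f$ into $2k$ integral $T$-flows, each at most $\lambda$. When an integral $pT$-flow $g\le p\lambda$ remains, remove from it an integral $T$-flow lying between $\lfloor g/p\rfloor$ and $\lceil g/p\rceil$. The flow removed is at most $\lambda$, and the remainder is at most $(p-1)\lambda$.

The new plan consists of all these pieces, for all $f$. Its envelope is at most the sum of the flows $\hat f$, which gives the bound on the cost.

If $|F|\le k$ and $f(F)\le\varepsilon T/2$, then $\hat f(F)<k\varepsilon T+k$. So one piece carries less than $(\varepsilon T+1)/2$ on $F$. If $\varepsilon T\ge1$, this amount is less than $\varepsilon T$. If $\varepsilon T<1$, it is zero, being an integer. □

Taking $\lambda=x$ and $\varepsilon=1/(T+1)$ gives a statement with no loss at all.

**Corollary 11** *Fix $k$. If $x$ and $T$ are integral and $x$ is $(k,T)$-resilient, then $x$ supports $O(T^{4(2^k-1)})$ integral $T$-flows such that every set of at most $k$ arcs is avoided entirely by one of them.*

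For $k=1$, the butterfly shows that $\Omega(T\log T)$ flows may be needed. So the linear bound of [2] for unit capacities fails as soon as capacity 2 is allowed.

The loss in Theorems 9 and 10 cannot be removed. Part (ii) below is in the spirit of the hardness results of Adjiashvili et al. [1] for fault-tolerant flows.

**Proposition 12** *Let $k=1$.*

*(i) For every $p$, there is a feasible instance of Bounded Resilience in which no feasible reservation is the envelope of fewer than $p$ flows, whatever their values.*

*(ii) Unless $\mathrm P=\mathrm{NP}$, the integral problem has no constant-factor approximation algorithm.*

**Proof.** Take an instance of SET COVER with elements $1,\dots,p$. The network has nodes $s,t,u$, a node $v_i$ for each element, and a node $z_X$ for each set $X$. Its arcs are:

- one arc $(s,t)$, and $2p$ arcs $(s,u)$;
- for each $i$, an arc $e_i=(u,v_i)$ and two arcs $(v_i,t)$;
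- for each $X$, an arc $(u,z_X)$, and arcs $(z_X,v_i)$ for $i\in X$.

The arcs $e_i$ have bound 2, and all others have bound 1. The arcs $(u,z_X)$ have cost 1, and all others have cost 0. Let $T=2p$.

The arcs not incident with any $z_X$ can carry $2p+1$ units, so only the failure of some $e_i$ is a danger. When $e_i$ fails, at most $2p-1$ units can reach $t$ without passing through $v_i$. It is then necessary, and sufficient, that one unit can reach $v_i$ through the nodes $z_X$.

The integral optimum is therefore the size of a smallest cover, and (ii) follows from the hardness of approximating SET COVER within any constant [14].

For (i), use the single set $X=\{1,\dots,p\}$. Each of the $p$ arcs leaving $z_X$ must have capacity 1. A flow within the bounds carries at most one unit on these arcs altogether. □

## 5 An Efficient Algorithm

In this section, $x$ and $T$ are integral and bounded by a polynomial in $m$. With such data, a maximum flow can be computed in time $m^{1+o(1)}$ [6], and made acyclic in time $O(m\log m)$ [16].

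The procedures of Section 3 never use the threads themselves, only the threaded sets and their order. So the one step we need to accelerate is the partition of Lemma 2. All our applications of it have $\theta\le2\gamma$.

**Lemma 13** *Suppose that $\theta\le2\gamma$ in Lemma 2, and let $R=M/(\theta-\gamma)$. For $0<\xi<1$, a partition into at most $2q(M,\theta,\gamma)$ sets that are $\gamma$-threaded can be found, with probability at least $1-\xi$, using $m\,(R\log(m/\xi))^{O(1)}$ operations.*

**Proof.** Put $\gamma^*=\sqrt{\theta\gamma}$ and $n=\lfloor q(M,\theta,\gamma^*)\rfloor$. Then

$$n\le2q(M,\theta,\gamma)\le2R\ln R\quad\text{and}\quad\gamma^*-\gamma\ge M/(3R).$$

We first show how to answer the following *query*: given a set $Q$ of $n+1$ arcs of $B$, find two with $e\to_\gamma e'$.

Use the path decomposition given by the random walk from $s$ that chooses each outgoing arc with probability proportional to $f$. Sample $N$ paths independently, in $O(m)$ time each, and record for each arc the samples that contain it. For any $Q$, the samples give estimates of the capacities $w_{ij}$ of $D_Q$.

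There are at most $m^{n+1}$ sets $Q$. By Hoeffding's inequality, for some $N=(R\log(m/\xi))^{O(1)}$, with probability at least $1-\xi$ all the estimates for all $Q$ have error at most $M/(6R(n+1)^2)$. Every cut of every $D_Q$, and hence every maximum flow value, is then estimated within $M/(6R)$.

By Lemma 1, some pair of nodes of $D_Q$ has a flow of value $\gamma^*$. So the pair with the largest estimated value has a flow of value at least $\gamma^*-M/(3R)\ge\gamma$. This answers the query in time polynomial in $N$ and $n$.

We now follow the proof of the Gallai–Milgram theorem, much as in the poset sorting algorithm of Daskalakis et al. [7]. A *string* is a non-empty sequence of arcs in which each is related to the next by $\to_\gamma$.

*Claim.* Any $n+1$ disjoint strings, with $r$ arcs in all, can be rearranged into $n$ strings using at most $r$ queries, so that every new last arc was a last arc before.

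Query the last arcs, obtaining $e\to_\gamma e'$. If $e'$ is alone in its string, append it to the string ending in $e$. Otherwise, remove $e'$, exposing its predecessor $e''$, and apply induction. Only one of the $n+1$ last arcs ceases to be last, so one of the new strings ends in $e''$ or $e$. Append $e'$ to the string ending in $e''$ if there is one, and otherwise to the string ending in $e$. *(End of Claim.)*

Split $B$ into halves, recursively partition each half into at most $n$ strings, and apply the Claim at most $n$ times. This takes $O(nm\log m)$ queries in all. Each string is $\gamma$-threaded, as in the proof of Lemma 2. □

**Theorem 14** *Fix $k$ and $\varepsilon$. For polynomially bounded integral $x$ and $T$, the algorithm of Theorem 7 can be implemented to run in time $m^{1+o(1)}$ and succeed with high probability.*

**Proof.** The algorithm makes a bounded number of maximum flow computations and applications of Lemma 13, with $R$ bounded. Infinite capacities may be replaced by the current demand. All capacities and flows can be taken to be multiples of a fraction depending only on $k$ and $\varepsilon$, so after scaling they are polynomially bounded integers. □

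### 5.1 Vital Arcs

Let $\nu(F)$ be the maximum flow value supported by $x$ after the removal of $F$. Minimizing $\nu(F)$ over $|F|\le k$ is the *most vital links* problem, which is W[1]-hard with parameter $k$ [8].

Theorem 14 approximates it in almost-linear time for fixed $k$ and $\varepsilon$. Binary search gives an integer $T$ together with a set $F$ having $\nu(F)<T+1$ and, unless $T=0$, a $(k,T,\varepsilon)$-plan. The plan shows that every set of $k$ arcs leaves at least $(1-\varepsilon)T$. So $\nu(F)$ is within a factor $1/(1-\varepsilon)$ of the minimum.

For single failures we can do more, and examine all the arcs at once. Baswana and Bhanja [17] find all the arcs whose removal lowers the maximum flow with $O(|V|)$ maximum flow computations. If we ask only for the arcs that lower it appreciably, then threads arrange the relevant cuts into a few nested families.

**Theorem 15** *Let $x$ be integral and polynomially bounded, and let $M=\nu(\emptyset)$. In time $\varepsilon^{-O(1)}m^{1+o(1)}$, with high probability, we can list all the arcs $e$ with $\nu(\{e\})<(1-\varepsilon)M$ and compute $\nu(\{e\})$ exactly for each of them.*

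**Proof.** We may assume that $M>0$ and that $1/\varepsilon$ is an integer. We may also assume that $1/\varepsilon\le m$, since otherwise there is time to try every arc. Let $f$ be an acyclic maximum flow, and put $\beta=\varepsilon M$. An arc with $f_e\le\beta$ is not on the list. Partition the other arcs of the support into $O(\varepsilon^{-2})$ sets, as in Corollary 3, using Lemma 13.

Let $C=\{e_1,\dots,e_r\}$ be one of the sets, with $\gamma$, $u_i$ and $v_i$ as in Section 2. Call a set $S$ of nodes an *$i$-split* if it contains $v_0,u_1,v_1,\dots,u_i$ and none of $v_i,u_{i+1},\dots,u_{r+1}$. Let $\rho_i$ be the minimum of $x(\delta^+(S))-x_{e_i}$ over all $i$-splits. Clearly $\rho_i\ge\nu(\{e_i\})$.

Suppose that $\nu(\{e_i\})<M-\beta$, and let $S$ give a minimum cut after the removal of $e_i$. Then $e_i$ leaves $S$, and by Lemma 4

$$M-\beta>f(\delta^+(S))-f_{e_i}\ge M+(j+\ell-1)\gamma-(\gamma+\beta).$$

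Hence $j=1$ and $\ell=0$, so $S$ is an $i$-split and $\rho_i=\nu(\{e_i\})$. It is thus enough to compute all the $\rho_i$, and report those below $M-\beta$.

We use the nesting of minimum cuts familiar from parametric flows [10]. Find a minimum $i$-split $S$ for the middle index $i$. Let $S'$ be a minimum $i'$-split with $i'<i$. Then $S\cap S'$ is an $i'$-split and $S\cup S'$ is an $i$-split, so by submodularity $S\cap S'$ is also a minimum $i'$-split. We may therefore treat the indices below $i$ with $V\setminus S$ contracted into $t$. Symmetrically, we may treat those above $i$ with $S$ contracted into $s$.

Continue recursively. In each subproblem, delete loops and arcs from $t$ to $s$, and merge the arcs from $s$ to $t$. At any one level, an original arc has an uncontracted end in at most two subproblems, so the subproblems have total size $O(m)$. There are $O(\log m)$ levels, and so $C$ is dealt with in time $m^{1+o(1)}$. □
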